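# Accuracy of CAB: A Short Proof via a Common Update and Taylor Subtraction

Claude

*Autonomous unpublished manuscript*

## Abstract

The corrected Adams–Bashforth (CAB) samplers of Roy and Nair add an extrapolation defect to a variable-step predictor. Their accuracy theorem states that CAB-2 and CAB-3 converge with order two for bounded corrector weights, and that CAB-3 reaches order three when the weights are of the size of the step. We give a short, self-contained proof of the whole theorem, including its local error bounds. The two samplers are one update with different weights. Subtracting a Taylor polynomial from the stored network evaluations then gives a single inequality from which every claim follows. The only computations are a comparison of three coefficients and the integral of one quadratic. The constants are explicit, and the global bounds need no lower bound on the step ratios.

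## 1 Introduction

A flow or diffusion model generates a sample by integrating a learned ordinary differential equation, and each evaluation of the right-hand side costs a pass through a large network. Multistep solvers suit this task because they reuse evaluations already made. The CAB samplers [1] use this history twice, first in an Adams–Bashforth (AB) prediction and then in a correction. The main theorem of [1], Theorem 3.2 there, gives the order of convergence after the correction.

Existing arguments reach such a theorem in several stages. The proof in [1] expands the truncation error to fourth order and checks eight identities in two step ratios. The classical proof for Adams methods [2, 3, 4] replaces this algebra by the interpolation remainder theorem, which for CAB must be applied to both predictors and again to the correction. General variable-step theory [2, 5, 6] adds a stability analysis that Adams methods do not need. In each case a consistency estimate is proved first and then carried through a separate error recursion.

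**Contribution:** We prove the theorem from one identity for the increment of the actual error, equation (8) below. It treats both samplers and both orders, and it gives consistency and stability together. The proof uses Taylor's inequality and $1+x\le\exp(x)$. It needs no interpolation remainder, no expansion of the truncation error, no Grönwall lemma, and no result of [1].

## 2 Background and Related Work

The theorem concerns the rectified sampling equation

$$
z'(\rho)=f(z(\rho),\rho),\qquad z(\rho)\in\mathbb R^d, \tag{1}
$$

on a fixed compact interval $I$ of length $\ell$. In [1], $\rho$ is the noise-to-signal ratio and $f(y,\rho)=\epsilon_\theta(s_{t(\rho)}y,t(\rho))$ is the learned noise field. This particular form plays no role below. We write $u=z'$ for the exact velocity.

Let $\rho_0>\dots>\rho_N$, with $N\ge2$, be a grid spanning $I$, and put

$$
h_i=\rho_{i+1}-\rho_i<0,\qquad r_i=h_i/h_{i-1}>0,\qquad h_{\max}=\max_i|h_i|.
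$$

We identify a function with its sequence of grid values. For a sequence $v$, the two predictors and the extrapolation defect are

$$
\begin{aligned}
A_i^{(2)}v&=v_i+\tfrac{r_i}{2}(v_i-v_{i-1}),\\
A_i^{(3)}v&=\beta_0v_i+\beta_1v_{i-1}+\beta_2v_{i-2},\\
D_iv&=v_i-(1+r_{i-1})v_{i-1}+r_{i-1}v_{i-2},
\end{aligned}
$$

where

$$
\beta_0=1+\frac{r_i(2r_{i-1}+1)}{2(r_{i-1}+1)}+\frac{r_{i-1}r_i^2}{3(r_{i-1}+1)},\quad
\beta_1=-\frac{r_i}{6}(2r_{i-1}r_i+3r_{i-1}+3),\quad
\beta_2=\frac{r_{i-1}^2r_i(2r_i+3)}{6(r_{i-1}+1)}.
$$

From starting values $y_0,y_1,y_2$ and evaluations $\epsilon_j=f(y_j,\rho_j)$, the sampler CAB-$p$ [1, Algorithm 1] computes

$$
y_{i+1}=y_i+h_iS_i\epsilon,\qquad S_i=A_i^{(p)}+\gamma_iD_i,\qquad 2\le i<N. \tag{2}
$$

Its global error and local truncation error are

$$
e_i=y_i-z(\rho_i),\qquad \tau_{i+1}=z(\rho_{i+1})-z(\rho_i)-h_iS_iu.
$$

**Convergence proofs:** The closest work is [1, Appendix A.4], the only earlier proof for CAB that we know of. Variable-step convergence in general was studied by Gear and Tu [5] and Zlatev [6], and is presented in [2, Section III.5]. Among recent samplers, AREX [7] has an order-$p$ bound for AB quadrature of a residual field, without the CAB correction.

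The devices we use are classical. Writing AB3 as AB2 plus a second difference is the Newton form of the Adams methods [2]. Subtracting a polynomial on which a rule is known goes back to the error estimates of Lebesgue and Peano, and is a standard way to bound truncation errors [2]. The running maximum of the errors appears in [1] and [4]. Shifting a recursion by a constant to make it homogeneous is familiar from the analysis of Euler's method. What we add is their arrangement: the correction is absorbed into the last Newton coefficient, and the polynomial is subtracted directly from the computed velocities.

## 3 Accuracy of the Corrected Adams–Bashforth Solver

We first reduce the two samplers to one update and record its error on quadratics. We then state the accuracy theorem.

### 3.1 A common form for CAB-2 and CAB-3

The difference between the two predictors is a multiple of the defect $D_i$. Passing from CAB-2 to CAB-3 therefore only shifts the corrector weight.

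**Lemma 3.1 (Common update and its error on quadratics).** *Define*

$$
c_i=\frac{r_{i-1}r_i(2r_i+3)}{6(r_{i-1}+1)},\qquad g_i=h_{i-1}(h_{i-1}+h_{i-2}),
$$

*and let $w_i=\gamma_i$ for CAB-2 and $w_i=c_i+\gamma_i$ for CAB-3. Then*

$$
S_i=A_i^{(2)}+w_iD_i. \tag{3}
$$

*If $P$ is an $\mathbb R^d$-valued polynomial of degree at most two, and $a$ is its coefficient of $\rho^2$, then*

$$
h_iS_iP-\int_{\rho_i}^{\rho_{i+1}}P\,d\rho=(w_i-c_i)\,h_i\,g_i\,a. \tag{4}
$$

Appendix A.1 contains the verification.

### 3.2 The accuracy theorem

**Theorem 3.2 (Orders of CAB-2 and CAB-3; Roy and Nair [1]).** *Let $f$ be $L$-Lipschitz in $y$ for every $\rho\in I$, with $L>0$. Suppose that $r_i\le R$ and $|\gamma_i|\le\Gamma$ for all $i$. Consider either of the following cases:*

- *(a) $q=2$, the sampler is CAB-2 or CAB-3, and we set $G=0$;*
- *(b) $q=3$, the sampler is CAB-3, and $|\gamma_i|\le G|h_i|$ for all $i$.*

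*Let $z\in C^{q+1}(I)$, and let $M$ bound $\|u''\|$ and $\|u^{(q)}\|$ on $I$. If $\|e_j\|\le C_0h_{\max}^q$ for $j=0,1,2$, then*

$$
\max_{0\le i\le N}\|e_i\|\le C\,h_{\max}^q. \tag{5}
$$

*If the ratios satisfy $r_i\ge r_{\min}>0$, then*

$$
\|\tau_{i+1}\|\le C'\,|h_i|^{q+1},\qquad 2\le i<N. \tag{6}
$$

*Here $C$ depends only on $L,R,\Gamma,G,M,C_0,\ell$, and $C'$ only on $R,\Gamma,G,M,r_{\min}$.*

The proof is in Appendix A.2. Case (a) gives the claims of [1] for CAB-2 and for CAB-3 with a constant weight. Case (b) gives global order three and local order four for CAB-3. Table 1 compares the proof with the other available routes.

**Table 1:** Routes to the accuracy theorem.

| Argument | Mechanism | Distinction from the present proof |
|---|---|---|
| Roy and Nair [1] | Three Taylor series, order conditions for each sampler, and a Grönwall sum | Checks eight ratio identities and divides by the step ratios |
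| Classical Adams proof [2, 3, 4], adapted to CAB | Identification of the $\beta_m$ with integrals of Lagrange polynomials, remainder estimates, and a Grönwall sum | Needs the interpolation remainder theorem for AB2, AB3 and the defect, then a separate stability step |
| General theory [2, Section III.5] | Exactness on polynomials and products of companion matrices | Needs an extra estimate in case (b), since by (4) CAB-3 with $\gamma_i\ne0$ is not exact on quadratic velocities |
| **Present proof** | One quadratic, one error identity, and one product | Reads every claim from inequality (9) |

## 4 An Exact Example

Lemma 3.1 also shows that order two cannot be improved for general constant weights. Take $d=1$, $f(y,\rho)=(\rho-\rho_0)^2$, uniform steps $h=-\ell/N$, and $\gamma_i=\gamma$. Then $c_i=5/12$, $g_i=2h^2$, and $w_i=w$ is constant.

Start from $e_0=0$ with one Euler step and one AB2 step, as in [1]. This gives $e_1=-h^3/3$ and $e_2=-7h^3/6$, so the starting values are accurate to third order. Summing (4) with $P=u$ yields

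$$
e_N=-\tfrac76h^3+2(N-2)\left(w-\tfrac5{12}\right)h^3.
$$

As $N\to\infty$, the ratio $|e_N|/h^2$ tends to $2\ell|\gamma|$ for CAB-3 and to $2\ell|\gamma-5/12|$ for CAB-2. In particular, CAB-3 with any nonzero constant weight has order exactly two on this problem.

## 5 Conclusion

CAB-2 and CAB-3 belong to a single family of updates indexed by a weight $w_i$. Every member integrates affine velocities exactly, and its error on quadratic velocities is proportional to $w_i-c_i$. Subtracting a Taylor polynomial turns these two facts into all the local and global bounds of the accuracy theorem.

## A Theoretical results

### A.1 Proof of Lemma 3.1

The formulas of Section 2 can be written as

$$
\beta_0=1+\tfrac{r_i}{2}+c_i,\qquad \beta_1=-\tfrac{r_i}{2}-(1+r_{i-1})c_i,\qquad \beta_2=r_{i-1}c_i.
$$

Thus $A_i^{(3)}=A_i^{(2)}+c_iD_i$, which gives (3).

If $P$ is affine, then $D_iP=0$, and $A_i^{(2)}P=P(\rho_i+h_i/2)$ is the mean of $P$ over the step. Both sides of (4) then vanish. By linearity, it remains to check $\omega(\rho)=(\rho-\rho_i)(\rho-\rho_{i-1})$. Only the oldest node contributes to $S_i\omega$, so

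$$
S_i\omega=w_ir_{i-1}\,\omega(\rho_{i-2})=w_ig_i,\qquad
\int_{\rho_i}^{\rho_{i+1}}\omega\,d\rho=\frac{h_i^3}{3}+\frac{h_i^2h_{i-1}}{2}=c_ih_ig_i.
$$

The last equality uses $g_i=h_{i-1}^2(r_{i-1}+1)/r_{i-1}$. This proves (4). ∎

### A.2 Proof of Theorem 3.2

We have $|w_i|\le\bar w:=\Gamma+R(2R+3)/6$. By (3), the absolute values of the three coefficients of $S_i$ therefore sum to at most $B:=(1+R)(1+2\bar w)$. Put

$$
K=(B+1+G)M,\qquad E_i=\max_{j\le i}\|e_j\|,\qquad H_i=\rho_{i-2}-\rho_{i+1}\le3h_{\max}.
$$

**Step 1: one step.** Fix $2\le i<N$. Let $P$ be the Taylor polynomial of $u$ at $\rho_i$ of degree $q-1$, and let $a$ be its coefficient of $\rho^2$. Taylor's inequality and the bound $\|\epsilon_j-u(\rho_j)\|\le L\|e_j\|$ give

$$
\begin{aligned}
\|u-P\|&\le MH_i^q&&\text{on }[\rho_{i+1},\rho_{i-2}],\\
\|\epsilon_j-P(\rho_j)\|&\le LE_i+MH_i^q&&\text{for }j=i-2,\,i-1,\,i.
\end{aligned}\tag{7}
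$$

By (1), (2) and (4),

$$
\begin{aligned}
e_{i+1}-e_i&=h_iS_i\epsilon-\int_{\rho_i}^{\rho_{i+1}}u\,d\rho\\
&=h_iS_i(\epsilon-P)-\int_{\rho_i}^{\rho_{i+1}}(u-P)\,d\rho+(w_i-c_i)h_ig_ia.
\end{aligned}\tag{8}
$$

In case (a), $a=0$. In case (b), $|w_i-c_i|=|\gamma_i|\le GH_i$, $|g_i|\le H_i^2$, and $\|a\|\le M$. In both cases, (7) bounds the first two terms on the last line of (8), and we obtain

$$
\|e_{i+1}-e_i\|\le|h_i|\left(BL\,E_i+KH_i^q\right). \tag{9}
$$

The same calculation with $u$ in place of $\epsilon$ has $-\tau_{i+1}$ on the left and no term in $E_i$. Hence $\|\tau_{i+1}\|\le K|h_i|H_i^q$. When $r_j\ge r_{\min}$ for all $j$, we have $H_i\le(1+r_{\min}^{-1}+r_{\min}^{-2})|h_i|$, and (6) follows.

**Step 2: all steps.** Let $W_i=BL\,E_i+K(3h_{\max})^q$. By (9), $E_{i+1}\le E_i+|h_i|W_i$, so

$$
W_{i+1}\le(1+BL|h_i|)\,W_i\le\exp(BL|h_i|)\,W_i.
$$

Since $\sum_i|h_i|=\ell$, we get $BL\,E_N\le W_N\le\exp(BL\ell)\,W_2$. Together with $E_2\le C_0h_{\max}^q$, this is (5) with

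$$
C=\exp(BL\ell)\left(C_0+\frac{3^qK}{BL}\right).\qquad∎
$$

### A.3 Limitations

As in [1], the accuracy of the starting values is a hypothesis, and in case (b) it is a real restriction. An Euler start from exact data has $e_1=-\tfrac12u'(\rho_0)h_0^2+O(|h_0|^3)$, so third order generally requires a shorter first step or a more accurate starter. The theorem also concerns only the distance to the exact trajectory of the learned equation. It does not explain the gains in sample quality that [1] reports at very small step counts.
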